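# Dimensionality Reduction and the Choice of the Loss

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask for which loss functions kernel principal component analysis (KPCA) can replace norm regularization. The algorithm projects the data on $m$ components and minimizes the empirical error with no penalty. We measure its worst-case excess error, at the best $m$, over a sufficiently large ball of the reproducing kernel Hilbert space. Norm regularization achieves the rate $n^{-1/2}$ in this comparison. For convex margin and distance losses, we prove that projection achieves it only if the loss has a locally Lipschitz derivative, is locally exp-concave, and grows at most quadratically. Conversely, these three properties give the rate $\sqrt{\log n/n}$, provided the components come from an independent sample and the output is clipped at a large constant level. With the same provisos, we bound the rate of every such loss from above and below by one explicit expression. The two bounds differ by a factor $\log^2 n$ and by the interval on which the loss is examined. Up to logarithms, the exponent is $1/2$ for the square and logistic losses, $1/3$ for the Huber and exponential losses, and $1/4$ for the hinge and absolute losses.

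## 1. Introduction

Kernel principal component analysis (Schölkopf et al., 1999) is often run before a supervised algorithm. The projection already restricts the functions that can be learned, so one may wonder whether the supervised step still needs a penalty. Blanchard et al. (2004) argued that it does not. Their kernel projection machine minimizes the unpenalized hinge loss on the leading components, and in their experiments it performed as well as a support vector machine.

Mosci et al. (2007) set out to explain this observation. They replaced the hinge loss by the square loss, identified the resulting algorithm with spectral cut-off, and proved the rate $n^{-1/2}$ for a regression function in the hypothesis space. Their argument uses the linearity of least squares. It leaves open whether the regularizing effect belongs to the projection or depends on the loss.

For the square loss, later work has strengthened the case for projection. Spectral cut-off is minimax optimal over many smoothness classes (Dicker et al., 2017). It is within a constant factor of ridge regression for every fixed design (Dhillon et al., 2013), and of every monotone spectral filter for Gaussian designs with bounded signal-to-noise ratio (Kim et al., 2026). Less is known for other losses. Blanchard and Zwald (2008) prove an oracle inequality for hinge loss minimization over finite-dimensional spaces. Reeve and Kabán (2021) give conditions under which ensembles of unpenalized minimizers on random projections are nearly optimal, including results for smooth strongly convex losses. Della Vecchia et al. (2024) treat convex Lipschitz losses on random subspaces, but keep a penalty. None of these results identifies the losses for which the penalty can be dropped.

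In this paper we identify them, up to a logarithmic factor in the rate. We consider the worst case over bounded kernels and distributions, and compare the algorithm with the best function in a ball, without assuming that the model is correct. There are three obstacles: the loss can be too rough, too flat, or grow too fast. Any one of them makes projection slower than $n^{-1/2}$, however the number of components is chosen. In their absence, projection followed by clipping attains $\sqrt{\log n/n}$ when the components are computed on an independent sample. We also quantify the obstacles and obtain the exponents of the usual losses. In this worst-case sense, further regularization after KPCA is redundant for logistic regression and necessary for the hinge loss.

The main tool for the upper bounds is a random cut-off. We truncate the comparison function at a random index and enlarge the surviving coefficients so that the result is unbiased. This removes the first-order term of the approximation error. Unbiased random truncation is a known device in simulation (McLeish, 2011; Rhee & Glynn, 2015). The lower bounds hide one useful direction behind many useless directions of slightly larger variance.

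The paper is organized as follows. Section 2 fixes the setting. Section 3 describes the algorithm and three moduli of the loss. Section 4 states and proves the main results, Section 5 computes the rates of common losses, and Section 6 concludes.

## 2. Setting

The training set $\mathbf z=(x_i,y_i)_{i=1}^n$ is drawn i.i.d. from a distribution $\rho$ on $X\times Y$, with marginal $\rho_X$. Let $\varphi:\mathbb R\to[0,\infty)$ be convex, with right derivative $\varphi'$. We consider two families of losses:

- **classification:** $Y=\{-1,1\}$ and $\ell(y,t)=\varphi(yt)$, with $\varphi'(0)<0$. Here we set $M=1$.
- **regression:** $Y=[-M,M]$ and $\ell(y,t)=\varphi(t-y)$, with $\varphi(0)=0$ and $\varphi$ not identically zero on $[-M,M]$.

We write $P$ and $P_n$ for averages under $\rho$ and over the training set. The expected and empirical errors are
$$\mathcal E(f)=P\,\ell(y,f(x)),\qquad \mathcal E_{\mathbf z}(f)=P_n\,\ell(y,f(x)).$$
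For $0<B\le\infty$, the clipped value of $t$ is $t^B=\max(-B,\min(t,B))$.

### 2.1. Learning with Kernels

Let $\mathcal H$ be a separable reproducing kernel Hilbert space with a measurable kernel satisfying $K(x,x)\le1$. Then $|f(x)|\le\|f\|_{\mathcal H}$. The covariance operator $T=\int K_x\otimes K_x\,d\rho_X$ has trace at most one, and
$$\|f\|_\rho^2:=\int f^2\,d\rho_X=\langle Tf,f\rangle_{\mathcal H}.$$

For $R\ge1$, our benchmark is
$$\mathcal E_R=\inf_{\|w\|_{\mathcal H}\le R}\mathcal E(w).$$
Each of our losses is Lipschitz on bounded intervals. Empirical risk minimization (ERM) over the ball therefore has expected error at most $\mathcal E_R+O(n^{-1/2})$, uniformly in $K$ and $\rho$ (Bartlett & Mendelson, 2002). This order cannot be improved even for the square loss (Shamir, 2015).

Throughout, $n$ is sufficiently large. The positive constants $c,C$ may depend on $\varphi,M,R,B$ and on the length $b$ introduced below, but not on $n$, $K$ or $\rho$.

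## 3. Projection Machines and the Shape of the Loss

The principal components are those of an operator $T'$, for which we allow three choices:

- **exact components:** $T'=T$;
- **independent components:** $T'$ is the empirical covariance operator of $N\ge n$ inputs drawn from $\rho_X$ independently of $\mathbf z$, obtained for instance by splitting the data;
- **in-sample components:** $T'$ is the empirical covariance operator of $x_1,\dots,x_n$.

The algorithm has three steps.

1. Compute the eigensystem $(\sigma_j,v_j)$ of $T'$, with decreasing eigenvalues. Let $\mathcal H_m$ be the span of $v_1,\dots,v_m$, or the range of $T'$ if $m$ exceeds its rank.
2. Let $f_m$ minimize $\mathcal E_{\mathbf z}$ over $\mathcal H_m$. If there is no minimizer, take any element within $1/n$ of the infimum.
3. Return $f_m^B$.

Clipping does not change the associated classifier, and $B=\infty$ gives the unclipped algorithm. We study the worst-case excess error at the best number of components,
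$$\Delta_n(R,B)=\sup_{X,K,\rho}\ \mathbf E\Big[\inf_{m\ge0}\mathcal E(f_m^B)-\mathcal E_R\Big]_+ .$$
Our bounds hold for every measurable way of breaking ties among eigenvectors and minimizers.

To describe the loss, set
$$J(s,t)=\varphi(s)+\varphi(t)-2\varphi\big(\tfrac{s+t}2\big).$$
Call an interval $(s,t)$ **$\varepsilon$-flat** if $\varphi'$ has a constant nonzero sign on it and $\sup|\varphi'|\le(1+\varepsilon)\inf|\varphi'|$ there. We measure roughness, flatness and growth by
$$\begin{aligned}
\omega_b(\delta)&=\max_{|t|\le b}J(t-\delta,t+\delta),\\
D_b(\varepsilon)&=\sup\{|\varphi(t)-\varphi(s)|:\ (s,t)\subset[-b,b]\text{ is $\varepsilon$-flat}\},\\
G(a)&=1+\varphi(a)+\varphi(-a).
\end{aligned}$$
The sample error of $k$ unpenalized parameters will be governed by
$$S_b(k)=\sqrt{k/n}\;D_b\big(\sqrt{k/n}\big),\qquad k>0.$$
We always take $b$ large enough that $\varphi$ is not affine on $[-b+1,b-1]$.

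**Lemma 1.** *The following properties hold.*

*(i) $J(s,t)$ increases with the interval $[s,t]$. If $|t|+h\le b$, then $J(t-h,t+h)\le(1+h/\delta)^2\omega_b(\delta)$. Moreover $\omega_b(\delta)\ge c\delta^2$ for $\delta\le1$.*

*(ii) For $q\ge1$, $D_b(q\varepsilon)\le2qD_b(\varepsilon)$ and $S_b(qk)\le2qS_b(k)$. Moreover $c\min(\varepsilon,1)\le D_b(\varepsilon)\le C$.*

*(iii) For $1\le a\le a'$, $G(a)\ge ca$ and $G(a)/a\le C\,G(a')/a'$.*

*(iv) For $s,t\in[-b,b]$ and $0<\varepsilon\le1$,*
$$(\varphi(t)-\varphi(s))^2\le C\,\frac{D_b(\varepsilon)}{\varepsilon}\,J(s,t)+36D_b(\varepsilon)^2. \tag{1}$$

*Proof.* (i) We have
$$J(t-h,t+h)=\int(h-|x-t|)_+\,d\varphi'(x), \tag{2}$$
which gives monotonicity. A tent of half-width $j\delta$ is a sum of $j^2$ tents of half-width $\delta$, centered within $(j-1)\delta$ of its center. Taking $j=\lceil h/\delta\rceil$ gives the second claim. Averaging (2) over $|t|\le b$ gives the third.

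(ii) A $q\varepsilon$-flat interval can be cut into $\lceil q\rceil$ intervals that are $\varepsilon$-flat. This gives the first two inequalities. The rest follows because $D_b(1)>0$ and $\varphi$ is bounded on $[-b,b]$.

(iii) A nonconstant convex function grows at least linearly in one direction. Also $G(a)\le G(0)+(a/a')G(a')$ by convexity.

(iv) Write $d=|\varphi(t)-\varphi(s)|$ and $D=D_b(\varepsilon)$, and assume $d>6D$. By reflecting and shrinking the interval, we may assume that $\varphi$ increases on $[s,t]$, without changing $d$ or increasing $J$.

Let $s_1<t_1$ divide the increment of $\varphi$ into thirds. Let $g_1$ be the right slope at $s_1$ and $g_2$ the left slope at $t_1$. Cutting $(s_1,t_1)$ as in (ii) gives $d/3\le(1+(g_2/g_1-1)/\varepsilon)D$, so $g_2/g_1-1\ge\varepsilon d/(6D)$. Since $\varepsilon d/D\le C$, we obtain $1-g_1/g_2\ge c\varepsilon d/D$.

Let $l_1\ge l_2\ge l_3$ be the lengths of the three pieces, so that $l_3/l_1\le g_1/g_2$. The gap between the chord and $\varphi$ is concave, nonnegative, and equal to $J(s,t)/2$ at the midpoint. Hence it never exceeds $J(s,t)$. Adding its values at $s_1$ and $t_1$,
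$$2J(s,t)\ge d\,\frac{l_1-l_3}{t-s}\ge\frac d3\Big(1-\frac{g_1}{g_2}\Big)\ge\frac{c\,\varepsilon d^2}{D}.\qquad\square$$

## 4. Dimensionality Reduction and Generalization

Consider the following conditions on the loss.

- **(S)** $\varphi'$ is Lipschitz on every bounded interval.
- **(E)** On every bounded interval, $e^{-c\varphi}$ is concave for some $c>0$.
- **(G)** $\varphi(t)=O(t^2)$ as $|t|\to\infty$.

For a twice differentiable loss, the first two say that $c(\varphi')^2\le\varphi''\le C$ on bounded intervals.

**Theorem 1.**

*(a) Suppose that (S), (E) and (G) hold and that the components are exact or independent. For every $R\ge1$ and every sufficiently large finite $B$,*
$$\Delta_n(R,B)\le C\sqrt{\frac{\log n}{n}}.$$

*(b) Suppose that one of the three conditions fails. There are $R_0,B_0$ such that, for all $R\ge R_0$, all $B_0\le B\le\infty$ and each of the three kinds of components,*
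$$\sqrt n\,\Delta_n(R,B)\to\infty.$$

The next result measures the loss of rate. Define
$$r_n(b)=\sup_{\substack{1\le k\le n/\log^2n\\ a\ge1}}\ \min\Big\{\frac1{\sqrt k},\ \ \omega_b\Big(\frac1{\sqrt k}\Big)+\frac{G(a)}{ak},\ \ \frac{S_b(k)}{a}\Big\}, \tag{3}$$
where $k$ and $a$ are real. Taking $(k,a)=(\sqrt n,1)$ gives $r_n(b)\ge cn^{-1/2}$. Multiplying the first and third entries gives $r_n(b)\le Cn^{-1/4}$.

**Theorem 2.** *Let $\ell$ be any loss of Section 2.*

*(a) Suppose that the components are exact or independent. For every $R\ge1$ and every sufficiently large finite $B$,*
$$\Delta_n(R,B)\le C\,r_n(M+B)\log^2n.$$

*(b) For every $b$ there are $R_0,B_0$ such that, for all $R\ge R_0$, all $B_0\le B\le\infty$ and each of the three kinds of components,*
$$\Delta_n(R,B)\ge c\,r_n(b).$$

Before the proofs, we explain (3). Suppose that a useful direction comes after $k$ useless ones, so that its variance is at most about $1/k$. Reaching it costs the sample error $S_b(k)$. Omitting it costs at most $k^{-1/2}$, and can cost $\omega_b(k^{-1/2})$ when the loss is rough. If the direction is strongly correlated with the residuals, ERM can pay for the useless directions by giving it a large coefficient. A fast growing loss prevents this, because rare inputs stop the coefficient at some level $a$.

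The lower bounds apply to every rule for choosing $m$, including cross-validation. The upper bounds use only $m\le n$. By Hoeffding's inequality, selecting $m$ on a validation set of size $n$ adds $C\sqrt{\log n/n}$, so both upper bounds also hold for that choice.

### 4.1. Proof of the Upper Estimates

Put $b=M+B$ and drop it from the notation. We use two known results.

**Lemma 2** (Rudi et al., 2013). *Let $T'$ be the empirical covariance operator of $N$ i.i.d. vectors of norm at most one. If $\frac9N\log\frac N\eta\le t\le\|T\|$, then $T+t\preceq2(T'+t)$ with probability at least $1-\eta$.*

The conclusion is trivial for $t>\|T\|$. Taking $\eta=1/N$, with probability at least $1-1/n$ we have
$$T\preceq2T'+\lambda_0,\qquad\lambda_0=18\,\frac{\log n}{n}. \tag{4}$$
The complementary event contributes at most $C/n$ to $\Delta_n$. From now on we condition on a $T'$ satisfying (4).

**Lemma 3** (Maurer & Pontil, 2009, Theorem 6). *Let $\mathcal F$ be a class of functions with values in $[-1,1]$. Suppose that its restriction to any $2n$ points has a uniform $1/n$-cover of size $\mathcal N$, and put $\varepsilon^2=\log(10\mathcal N/\eta)/n$. With probability at least $1-\eta$, every $h\in\mathcal F$ satisfies*
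$$(P-P_n)h\le C\big(\varepsilon\sqrt{P_nh^2}+\varepsilon^2\big),$$
*where $C$ is absolute.*

We first treat a fixed subspace. Comparing a minimizer with a midpoint in order to control the variance is a familiar idea (Bartlett et al., 2006; Liang et al., 2015). Here it must be combined with clipping and with an unbounded comparison function.

**Lemma 4.** *Let $B$ be finite and sufficiently large. For every $g\in\mathcal H_m$ independent of $\mathbf z$,*
$$\mathbf E\big[\mathcal E(f_m^B)-\mathcal E(g)\big]_+\le C\,S\big((m+1)\log n\big)+C\int G(M+|g|)\,\mathbf 1_{\{|g|>5R\}}\,d\rho_X.$$

*Proof.* We omit $y$ from $\ell(y,\cdot)$ and write $J_y$ for the analogue of $J$ for this function. We claim that, for large $B$, all $|t|\le5R$ and all $s$,
$$\ell(s^B)+\tfrac12J_y(s^B,t)\le\ell(s)+J_y(s,t). \tag{5}$$
By Lemma 1(i), it is enough that $\ell(s^B)-\ell(s)\le\frac12J_y(s^B,t)$. Clipping at a large level does not increase the loss in regression, nor in classification when $\varphi$ has a minimizer. In the remaining case $\varphi$ decreases strictly to a limit $\varphi_\infty$, and only $ys>B$ matters. The increase is then at most $\varphi(B)-\varphi_\infty$, which tends to zero, while $J_y(s^B,t)\ge J(5R,B)\to\varphi(5R)-\varphi_\infty>0$. This proves (5).

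Let $\bar g$ be $g$ clipped at $5R$. For $f\in\mathcal H_m$ define the bounded functions
$$h_f=\ell(f^B)-\ell(\bar g),\qquad J_f=J_y(f^B,\bar g),$$
and let $q=C\,G(M+|g|)\mathbf 1_{\{|g|>5R\}}$. Since $(f_m+g)/2\in\mathcal H_m$,
$$P_n\big[\ell(f_m)-\ell(g)+J_y(f_m,g)\big]=2\mathcal E_{\mathbf z}(f_m)-2\mathcal E_{\mathbf z}\big(\tfrac{f_m+g}2\big)\le\frac2n.$$
Where $|g|\le5R$ we apply (5). Elsewhere the expression in brackets is at least $-\ell(g)$. Thus $P_n[h_{f_m}+\frac12J_{f_m}]\le2/n+P_nq$. Also $\mathcal E(\bar g)\le\mathcal E(g)+Pq$, and therefore
$$\mathcal E(f_m^B)-\mathcal E(g)\le\sup_{f\in\mathcal H_m}\big[(P-P_n)h_f-\tfrac12P_nJ_f\big]+\frac2n+(P+P_n)q. \tag{6}$$

Put $\varepsilon^2=(m+1)\log n/n$. If $\varepsilon>1$, the supremum is at most $C\le C\varepsilon D(\varepsilon)$. Suppose that $\varepsilon\le1$. The clipped functions have pseudo-dimension at most $m$, and $h_f$ is a Lipschitz function of $f^B$. Hence the covering numbers in Lemma 3 are at most $(Cn^2)^m$ (Anthony & Bartlett, 1999, Theorem 12.2). By Lemma 3 and (1), with probability at least $1-1/n$, for all $f$,
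$$(P-P_n)h_f\le C\sqrt{\varepsilon D(\varepsilon)\,P_nJ_f}+C\varepsilon D(\varepsilon)\le\tfrac12P_nJ_f+C\varepsilon D(\varepsilon).$$
We conclude by taking expectations in (6), since $\varepsilon D(\varepsilon)=S((m+1)\log n)\ge c/n$. $\square$

**The random cut-off.** Fix $w$ with $\|w\|_{\mathcal H}\le R$, and write $w_j=\langle w,v_j\rangle_{\mathcal H}$. Choose $\lambda\ge\lambda_0$ and a nonincreasing function $A:(0,\infty)\to[1,\infty)$. Put $A_j=A(\sigma_j)$ and let $U$ be uniform on $(0,1)$.

We keep the components with $\sigma_j\ge\lambda$ and $A_j\le1/U$. They form an initial segment, of length $m_U\le1/\lambda\le n$. Define
$$g_U=\sum_{j\le m_U}A_jw_jv_j,\qquad w^\lambda=\sum_{\sigma_j\ge\lambda}w_jv_j,\qquad\xi_U=g_U-w^\lambda.$$
Each component with $\sigma_j\ge\lambda$ is kept with probability $1/A_j$, so $\mathbf E_U\xi_U=0$.

For $a\ge1$, let
$$\Lambda(a)=\sup\{\sigma A(\sigma):\sigma\ge\lambda,\ A(\sigma)>a\},$$
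with value zero if the set is empty. Let $\xi_U^a$ be the part of $\xi_U$ carried by the components with $A_j>a$, so that $\xi_U^1=\xi_U$. By (4),
$$\|w-w^\lambda\|_\rho^2\le3R^2\lambda,\qquad
\mathbf E_U\|\xi_U^a\|_\rho^2\le3\!\!\sum_{\sigma_j\ge\lambda,\,A_j>a}\!\!\sigma_j(A_j-1)w_j^2\le3R^2\Lambda(a). \tag{7}$$

Both $w$ and $w^\lambda$ are bounded by $R$, so $\mathcal E(w^\lambda)\le\mathcal E(w)+C\sqrt\lambda$. Since $\xi_U$ has mean zero,
$$\mathbf E_U\mathcal E(g_U)-\mathcal E(w^\lambda)=\mathbf E_UP\big[\ell(w^\lambda+\xi_U)-\ell(w^\lambda)-\ell'(w^\lambda)\xi_U\big].$$
When $|\xi_U|\le4R$, the integrand is at most $J_y(w^\lambda-|\xi_U|,w^\lambda+|\xi_U|)\le(1+|\xi_U|/\delta)^2\omega(\delta)$, for any $\delta>0$. Otherwise it is at most $C\,G(M+R+|\xi_U|)$. Set
$$W=\mathbf E_U\int G(M+R+|\xi_U|)\,\mathbf 1_{\{|\xi_U|>4R\}}\,d\rho_X.$$
We apply Lemma 4 with $g=g_U$ and average over $U$. Since $|g_U|>5R$ implies $|\xi_U|>4R$, this gives
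$$\mathbf E\Big[\min_{m\le n}\mathcal E(f_m^B)-\mathcal E(w)\Big]_+\le C\Big\{\sqrt\lambda+\omega(\delta)\Big(1+\frac{\Lambda(1)}{\delta^2}\Big)+W+\mathbf E_US\big((m_U+1)\log n\big)\Big\}. \tag{8}$$
The two upper estimates follow from two choices of $A$.

*Proof of Theorem 1(a).* Condition (S) gives $\omega(\delta)\le C\delta^2$ for $\delta\le1$. Condition (E) says that $\varphi'e^{-c\varphi}$ is nondecreasing on $[-b,b]$. An increment $d$ of $\varphi$ over an $\varepsilon$-flat interval then satisfies $e^{cd}\le1+\varepsilon$, so $S(k)\le Ck/n$. Condition (G) and (7) give $W\le C\Lambda(1)$.

Let $\lambda_n=\sqrt{\log n/n}$, and choose
$$\lambda=\lambda_0,\qquad A(\sigma)=\max(1,\lambda_n/\sigma),\qquad\delta^2=\lambda_n.$$
Then $\Lambda(1)\le\lambda_n$ and $\mathbf E_Um_U\le\sum_j\sigma_j/\lambda_n\le1/\lambda_n$. Each term in (8) is at most $C\lambda_n$, uniformly in $w$. $\square$

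In this case the random cut-off simply uses the eigenvalue threshold $\max(U\lambda_n,\lambda_0)$.

*Proof of Theorem 2(a).* Write $r=r_n(b)$ and $C_1=M+9R$. Since $r\ge cn^{-1/2}$, there is a constant $C_2\ge2C_1$ with $S(1)\le C_2r$. Choose
$$\lambda=4r^2+18\,\frac{\log^2n}{n},\qquad A(\sigma)=\max\Big(1,\frac{S(1/\sigma)}{C_2r}\Big).$$
Suppose that $\sigma\ge\lambda$ and $A(\sigma)>1$, so that $\sigma<1$. For $k=1/\sigma$ and $a=a_\sigma:=C_2A(\sigma)/2$, the first and third entries of (3) exceed $r$. Hence the second does not:
$$\omega(\sqrt\sigma)+\sigma\,G(a_\sigma)/a_\sigma\le r. \tag{9}$$

Let $a\ge1$ satisfy $\Lambda(a)>0$. Pick $\sigma'\ge\lambda$ with $A(\sigma')>a\ge A(2\sigma')$. Every $\sigma$ with $A(\sigma)>a$ is less than $2\sigma'$, and Lemma 1(ii) gives $\sigma A(\sigma)\le4a\sigma'$. Thus $\Lambda(a)\le4a\sigma'$. Since $a_{\sigma'}\ge C_1a$, Lemma 1(iii) and (9) yield
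$$G(C_1a)\,\Lambda(a)/a^2\le Cr. \tag{10}$$
For $a=1$, the choice $\delta^2=\sigma'$ bounds the second term of (8) by $5r$. If $\Lambda(1)=0$, we let $\delta\to0$ instead.

To bound $W$, note that $|\xi_U-\xi_U^a|\le aR$ pointwise. By (7) and Chebyshev's inequality, the event $|\xi_U(x)|>4Ra$ has probability at most $\Lambda(a)/a^2$. Also $A\le C\sqrt n$ on $[\lambda,\infty)$, so $\Lambda(a)>0$ for only $O(\log n)$ dyadic values of $a$. By (10),
$$W\le\sum_{a=1,2,4,\dots}G(C_1a)\,\Lambda(a)/a^2\le Cr\log n.$$

Finally, if $m_U\ge1$ then $m_U\le1/\sigma_{m_U}$, so $S(m_U)\le C_2r/U$. In all cases $S(m_U+1)\le C\min(r/U,1)$. By Lemma 1(ii), the last term of (8) is at most $Cr\log^2n$. Since $\sqrt\lambda\le Cr\log n$, the proof is complete. $\square$

### 4.2. Proof of the Lower Estimates

*Proof of Theorem 2(b).* Choose $(k,a)$ for which the minimum in (3) is at least $r_n(b)/2$. By Lemma 1, replacing $k$ by $\lceil k\rceil$ and $b$ by $b+1$ loses at most a constant factor. We may thus assume that $k\le2n/\log^2n$ is an integer. Denote the minimum by $r$. We construct a problem on which, with probability bounded away from zero, every $f_m^B$ has excess error at least $cr$.

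All labels will equal one value $y_0$. We take $y_0=1$ in classification, and $y_0$ with $\varphi(-y_0)>0$ in regression. After changing the sign of all predictions if necessary, the loss is a convex function $\psi\ge0$ with $\psi'(0)=-\gamma<0$. In particular
$$\psi(t)\ge\psi(0)-\gamma t\quad\text{for all }t. \tag{11}$$
The function $\psi$ is $\varphi$ up to a reflection and a translation by at most $M$.

Since $\psi\ge0$, the measure $d\psi'$ gives positive mass to some compact interval $I\subset(0,\infty)$. Fix $L\ge b+M+3$ with $I\subset(0,L/4]$, and $\tau\in(0,1]$ with $\psi'(\tau)<0$. The remaining constants are chosen in the following order: $\alpha$ small; $\Theta$ and then $B_0$ large; $\varepsilon_0,h_0$ small; $c_1$ small; $c_2$ small; $Q$ large.

**The distribution.** Put
$$\nu=\alpha n/k,\qquad\varepsilon=\varepsilon_0/\sqrt\nu,\qquad\delta=c_1/\sqrt k.$$
Choose an $\varepsilon$-flat interval $(t-s,t+s)\subset[-L,L]$ on which $\psi$ varies by at least $D_b(\varepsilon)/2$. Let $g=\psi'(t)$ and $h=h_0\varepsilon|g|/s$. Since $|g|s\ge D_b(\varepsilon)/8\ge c\varepsilon$, Lemma 1(ii) gives
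$$h\le Ch_0g^2\le\tfrac12,\qquad hs^2\ge c\,S_b(k). \tag{12}$$

The inputs are vectors $x=(x^0,x^1,\dots,x^k,x^*)$ of length at most $2L$, and $K(x,x')=\langle x,x'\rangle/(4L^2)$. Functions in $\mathcal H$ have the form
$$f(x)=\theta x^0+\sum_{j=1}^ku_jx^j+\beta x^*.$$
The comparison function is $w=x^0+x^*$, whose norm is at most $R_0=3L$.

The distribution is a mixture of four groups. Below, $\zeta$ is an independent random sign and unspecified coordinates are zero.

1. *Balance*, of mass $1-3\alpha$. Here $x^0=Z\in\{-1,\tau\}$, with proportions fixed below.
2. *Anchor*, of mass $\alpha$. Here $x^0=Z$ is uniform on $[-L,L]$.
3. *Decoys*, of mass $\alpha$. A cell $j\in\{1,\dots,k\}$ is chosen uniformly, $x^j=\zeta$, and $x^0=Z$. With probability $1-h$ we set $Z=t$. Otherwise $Z$ is uniform on $[-L,L]$.
4. *Signal*, of mass $\alpha$, defined in two cases.

*Case I: $r\le Q\,\omega_b(k^{-1/2})$.* Choose an interval of half-width $\delta/8$, centered in $[-L+2,L-2]$, on which the second difference of $\psi$ is $\omega_{b+1}(\delta/8)$. By Lemma 1(i) this is at least $cr$. Let $t_*$ maximize the gap between the chord and $\psi$ on this interval. The slope $g_*$ of the chord is a subgradient at $t_*$, and
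$$\psi(v)-\psi(t_*)-g_*(v-t_*)\ge cr\quad\text{if }|v-t_*|\ge\delta/4. \tag{13}$$
Set $Z=t_*$, $x^*=\zeta\delta$ and $x^0=Z-\zeta\delta$.

*Case II: $r>Q\,\omega_b(k^{-1/2})$.* Set $x^*=\zeta$ with probability $\delta^2$, and $x^*=c_2r$ otherwise. In this case $r\ge cQ/k$, and so
$$\delta^2\le Cr/Q,\qquad G(a)\ge rak/2\ge cQ. \tag{14}$$

Call a point *regular* unless it is a signal point of Case II. At regular points $w=Z$. Let $p=\psi'(Z)$ there, except that $p=g_*$ on the signal. The product $Z\psi'(Z)$ is positive at $-1$ and negative at $\tau$. For small $\alpha$ we can therefore choose the proportions in the balance group so that $pZ$ has integral zero over the regular points.

**Step 1: the expected error.** If $|\theta|>\Theta$, then $f\le-\Theta L/2$ on a quarter of the anchor group. By (11), $\mathcal E(f^B)\ge\mathcal E(w)+1$ when $\Theta$ and $B$ are large. From now on we assume that $|\theta|\le\Theta$.

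At regular points $f=\theta Z+\zeta u$. Here $u=u_j$ in cell $j$, $u=\delta(\beta-\theta)$ on the signal, and $u=0$ elsewhere. Put $\bar u=\min(|u|,L)$. For $|v|\le\Theta L$ and $B\ge B_0$,
$$\psi((v+u)^B)+\psi((v-u)^B)\ge\psi(v+\bar u)+\psi(v-\bar u).$$
If neither value is clipped, this follows from convexity. Otherwise one of the two clipped values is at most $-B+2\Theta L$, and it follows from (11).

Define the nonnegative function
$$H=\psi(\theta Z+\zeta\bar u)-\psi(Z)-p\,(\theta Z+\zeta\bar u-Z).$$
The linear term integrates to zero. So the regular points contribute at least the integral of $H$ to $\mathcal E(f^B)-\mathcal E(w)$.

We need two estimates. For $\theta\in[1/2,2]$, Taylor's formula and Fubini's theorem show that the mean of $H$ on the anchor is at least $\int_Ix^2(\theta-1)^2/(4L\theta)\,d\psi'(x)$. By convexity in $\theta$,
$$\text{the mean of $H$ on the anchor is at least }c\min((\theta-1)^2,1). \tag{15}$$
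On the decoys, the average of $H$ over $\zeta$ is at least half the second difference of $\psi$ at $\theta Z$ with step $\bar u$. Applying (2) to $\psi$ at the points with uniform $Z$, we find that
$$\text{if $\theta\in[1/2,2]$ and $|u_j|\ge s/4$, the mean of $H$ on cell $j$ is at least }chs^2. \tag{16}$$

In Case II, let $\Psi(\beta)$ be the mean loss of $f^B$ on the signal. By (11), (14) and the choice of $c_2$ and $Q$,
$$\Psi(0)=\psi(0),\qquad\Psi(1)\le\psi(0)-\gamma c_2r/8,\qquad\Psi(\beta)\ge\psi(0)-Cr/Q-\gamma c_2r|\beta|. \tag{17}$$

**Step 2: the last principal component.** Consider the following sets:

- the balance group and the decoy group;
- the anchor points with each sign of $Z$;
- the points with $Z=t$ in each cell, for each sign of $\zeta$;
- the signal points with each sign of $\zeta$, restricted in Case II to those with $x^*=\zeta$.

Each has probability at least $c/k\ge c\log^2n/n$. By Chernoff's bound, with probability $1-o(1)$ all their frequencies are within a factor two of their probabilities, both in $\mathbf z$ and in the sample defining $T'$. On this event $T'$ is invertible. By (11), $\mathcal E_{\mathbf z}$ is also coercive, so all the $f_m$ are exact minimizers.

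Let $\Sigma=4L^2T'$ be the matrix of second moments of $x$. In Case II, $\Sigma_{0*}=0$. In Case I, Chebyshev's inequality gives $|\Sigma_{0*}|\le2\delta^2$ with probability $1-o(1)$, because $n\delta^2\to\infty$. Let $\Omega$ be the intersection of these events.

Off the diagonal, $\Sigma$ has nonzero entries only in row and column $0$. On $\Omega$,
$$\Sigma_{00}\ge\frac{\tau^2}4,\quad\Sigma_{jj}\ge\frac{\alpha}{4k},\quad\sum_{j=1}^k\Sigma_{jj}\le2\alpha,\quad|\Sigma_{0j}|\le L\Sigma_{jj},\quad\Sigma_{**}\le2\delta^2.$$
In Case II the last bound uses $r\le k^{-1/2}$.

Let $\eta$ be the last eigenvector. Its eigenvalue is at most $\Sigma_{**}\le\Sigma_{jj}/2$. Row $j$ of the eigenvalue equation gives $|\eta_j|\le2L|\eta_0|$. Row $0$ then gives
$$(\tau^2/4-2\delta^2-4\alpha L^2)\,|\eta_0|\le|\Sigma_{0*}|\,|\eta_*|.$$
In particular $\eta_*\ne0$. Every $f\in\mathcal H_{k+1}$ is orthogonal to $\eta$, so its coefficients satisfy
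$$|\beta|\le C\,|\Sigma_{0*}|\Big(|\theta|+\sum_j|u_j|\Big). \tag{18}$$

**Step 3: too few components.** Work on $\Omega$ and let $f=f_m$ with $m\le k+1$.

In Case II, (18) gives $\beta=0$. The excess error is then at least $cr$, by Step 1 and (17).

In Case I, cell $j$ contains a fraction at least $\alpha/(8k)$ of the training set on which $f\le\Theta L-|u_j|$. Since $\mathcal E_{\mathbf z}(f)\le\psi(0)$, inequality (11) gives $\sum_j|u_j|\le Ck$. Hence $|\beta|\le Cc_1^2\le1/4$. If $|\theta-1|>1/2$, then (15) gives a constant excess error. Otherwise the two values of $\theta Z+\zeta\bar u$ on the signal differ by at least $\delta/2$. One of them is at distance at least $\delta/4$ from $t_*$, and (13) gives an excess error of at least $cr$.

**Step 4: too many components.** Let $m\ge k+2$, so that $f=f_m$ minimizes $\mathcal E_{\mathbf z}$ over the whole space. Let $V_j$ be the right derivative, at $u=s/2$, of
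$$u\mapsto\sum_{i\text{ in cell }j}\psi(Z_i+\zeta_iu).$$
Write $V_j=gN_j+W_j$, where $N_j$ is the sum of the signs $\zeta_i$ over the points of the cell with $Z_i=t$.

The variable $N_j$ is symmetric, with $\mathbf EN_j^2\ge\nu/2$ and $\mathbf EN_j^4\le4(\mathbf EN_j^2)^2$. The Paley–Zygmund inequality gives
$$\Pr\big(gN_j\le-|g|\sqrt\nu/2\big)\ge1/32.$$
A point with $Z=t$ contributes at most $\varepsilon|g|$ in absolute value to $W_j$. A point with uniform $Z$ contributes a bounded quantity with mean in $[0,Cs]$. By (12),
$$\mathbf EW_j^2\le\nu(\varepsilon^2g^2+Ch)+\nu^2(\varepsilon|g|+Chs)^2\le C(\varepsilon_0^2+h_0)\,\nu g^2.$$
For small $\varepsilon_0$ and $h_0$ it follows that $\Pr(V_j<0)\ge1/64$. Hence, with probability at least $1/128$, at least $k/128$ cells have $V_j<0$. We work on the intersection of this event with $\Omega$.

If $|\theta-1|>s/(4L)$, the anchor contributes at least $cs^2\ge chs^2$ by (15). Otherwise $|(\theta-1)Z_i|\le s/4$. The right derivative of $u\mapsto\sum_{i\text{ in cell }j}\psi(\theta Z_i+\zeta_iu)$ at $s/4$ is then at most $V_j$. So $u_j>s/4$ whenever $V_j<0$, and (16) applies. In both cases, by (12), the regular points contribute at least
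$$c_3S_b(k)\ge c_3\,ra,$$
where $c_3$ does not depend on $c_1$, $c_2$ or $Q$. This settles Case I.

In Case II we must check that the signal does not compensate for this error. The coefficient $\beta$ minimizes the signal part of $\mathcal E_{\mathbf z}$. We have $\psi(a+M)+\psi(-a-M)\ge G(a)-1$. On $\Omega$, the value of this part at $\beta=\pm(a+M)$ therefore exceeds its value at zero by at least
$$\frac{\alpha\delta^2}{4}(G(a)-1)-2\alpha\delta^2\psi(0)-\gamma c_2r(a+M)\ \ge\ \Big(\frac{\alpha c_1^2}{16}-\gamma c_2(1+M)\Big)ra>0,$$
where we used (11) and (14). By convexity $|\beta|\le a+M$. By (17), the total excess error is at least
$$c_3ra-Cr/Q-\gamma c_2(1+M)ra\ge c_3r/2.$$

Steps 3 and 4 cover every $m$ on one event of probability at least $1/128-o(1)$. Since $\mathcal E_R\le\mathcal E(w)$, the proof is complete. $\square$

**Remark 1.** In classification, multiplying each pair $(x,y)$ by an independent random sign changes neither the covariance operators nor the errors. The lower bound therefore also holds with a centered input distribution and balanced classes.

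*Proof of Theorem 1(b).* By Theorem 2(b), it is enough to find $b$ with $\sqrt n\,r_n(b)\to\infty$. Let $q\ge1$ be arbitrary.

Suppose that (S) fails. If $\omega_b(\delta)/\delta^2$ stayed bounded along a sequence $\delta\to0$, the distributional second derivative of $\varphi$ would be bounded on $(-b,b)$. Hence $\omega_b(\delta)/\delta^2\to\infty$ for some $b$. The choice $k=q\sqrt n$, $a=1$ gives $\liminf\sqrt n\,r_n(b)\ge cq$.

Suppose that (E) fails. If $D_b(\varepsilon)/\varepsilon$ stayed bounded along a sequence $\varepsilon\to0$, then (1) would give $d^2\le CJ(s,t)$ on $[-b,b]$, where $d=\varphi(t)-\varphi(s)$. For small $c$ this implies $\cosh(cd/2)\le e^{cJ(s,t)/2}$, which is midpoint concavity of $e^{-c\varphi}$. Hence $D_b(\varepsilon)/\varepsilon\to\infty$ for some $b$. The choice $k=\sqrt n/q$, $a=1$ gives $\liminf\sqrt n\,r_n(b)\ge q$.

Suppose that (G) fails, and fix $a$ with $G(a)\ge q^2a^2$. The choice $k=\sqrt{nG(a)}$ gives $\liminf\sqrt n\,r_n(b)\ge cq$. $\square$

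## 5. Examples

For the usual losses, the order of $r_n(b)$ does not depend on $b$ once $b$ is large. Take $R$ large, then $B$ large and finite, and use exact or independent components. Theorem 2 determines $\Delta_n(R,B)$ up to a factor $\log^2n$.

| Loss | Failing conditions | Order of $r_n$ |
|---|---|---|
| square, expectile, logistic, squared hinge, $\log\cosh$ | none | $n^{-1/2}$ |
| $\lvert t\rvert^p$, $1<p<2$ | (S) | $n^{-p/(p+2)}$ |
| $\lvert t\rvert^p$, $p>2$ | (G) | $n^{-(p-1)/(3p-4)}$ |
| exponential | (G) | $(n\log n)^{-1/3}$ |
| Huber | (E) | $n^{-1/3}$ |
| hinge, absolute, pinball | (S), (E) | $n^{-1/4}$ |

In the first four rows $S_b(k)\asymp k/n$. In the last two, the loss has a nonconstant affine piece and $S_b(k)\asymp\sqrt{k/n}$. The rows are then obtained from (3) as follows.

1. The product of the last two entries is $O(1/n)$.
2. Here $\omega_b(\delta)\asymp\delta^p$, and the growth term contributes at most $n^{-1/2}$. We balance $k^{-p/2}$ with $k/n$.
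3. The entries have orders $k^{-1/2}$, $a^{p-1}/k$ and $k/(na)$. Their geometric mean with weights proportional to $2(p-2)$, $1$ and $p-1$ is the stated rate. They are all of this order for $a=n^{1/(3p-4)}$ and $k=a^{2(p-1)}$.
4. The rate is attained at $a=\log n$ and $k=(n\log n)^{2/3}$. For the reverse inequality, use the last two entries when $a\le\frac13\log n$, and the first and third otherwise.
5. The middle entry has order $1/k$, which we balance with $\sqrt{k/n}$.
6. Here $\omega_b(\delta)\asymp\delta$, and we balance $k^{-1/2}$ with $\sqrt{k/n}$.

Among the losses $|t|^p$, only the square loss reaches the rate of norm regularization. Smoothing the corner of the absolute loss, as the Huber loss does, improves the exponent from $1/4$ to $1/3$. Removing the affine pieces as well, as $\log\cosh$ does, brings it to $1/2$.

## 6. Conclusions

Whether KPCA can replace a penalty depends on the loss. For the worst-case excess error over large balls, local smoothness, local exp-concavity and at most quadratic growth are necessary for the rate $n^{-1/2}$. With clipping and independent components they are sufficient up to $\sqrt{\log n}$. The passage from the hinge loss of Blanchard et al. (2004) to the square loss of Mosci et al. (2007) is thus a passage from the worst possible exponent to the best one.

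Our lower bounds use misspecified distributions that change with $n$, and they concern the loss being minimized. They do not exclude good performance on a fixed distribution or in misclassification error. We have not tracked the dependence of the constants on $R$. We also leave open whether the logarithms can be removed, and for which losses the upper bounds hold with in-sample components.
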